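\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\sT}{\mathrm{T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Stealthiness-Distortion Tradeoffs under Eavesdropping Injection Attacks: Power Spectral Formulas and Optimal Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much an injection attacker gains by listening to the system it attacks. Fang and Zhu found the tradeoff between Kullback--Leibler (KL) stealthiness and state distortion for a first-order plant, assuming that the attack is independent of the signals in the system. We remove this assumption for stable, minimum-phase, single-input single-output plants whose nominal output is stationary Gaussian with summable covariances and a positive spectrum. We obtain the exact tradeoff, as a convex program over spectra, for all causal attacks that observe the output with a given delay and through stationary Gaussian noise. At small distortion $D$, the least KL rate is asymptotic to $D^2/(4\kappa_d^2)$ at every noise level. Here $\kappa_d$ is the least $L^2$ norm of a trigonometric polynomial that lies above a weighted output spectrum and has degree less than the total delay $d$. The same constant gives the exact limit of the minimax miss probability when the total distortion over $N$ steps is of order $\sqrt N$, and the polynomial gives an optimal detector. For unit delay and noiseless eavesdropping, we also find the tradeoff and a worst-case attack in closed form for a class of spectra that covers the first-order plant with white input.
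\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) divergence governs the error exponent of a binary hypothesis test. For this reason, Bai, Gupta, and Pasqualetti \cite{BGP,BPG} used the KL divergence rate between attacked and nominal measurements to quantify how well an attack is hidden from an arbitrary detector.

In control security, the resulting tradeoff between stealthiness and damage has been studied for estimation errors \cite{BGP,BPG,KDS} and for control costs \cite{ZV,RP}; see \cite{ZH} for a recent continuous-time treatment of adaptive attacks. For the innovation-weighted error of \cite{BPG} on right-invertible plants, access to the measurements is of no use to the attacker. Fang and Zhu \cite{FZ} measured damage by the deviation of the state from its nominal trajectory, and they expressed the tradeoff for a first-order plant through the output spectrum. Their theorem assumes that the attack is independent of the input, the noises, and the initial state. It therefore gives no guarantee against an attacker who can measure the output, however poorly.

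In this paper, we allow the attacker to eavesdrop with any latency and through additive stationary Gaussian noise, and to use any nonlinear, randomized, time-varying causal strategy. The plant is stable, minimum-phase, and single-input single-output, of any order. Its nominal output is stationary Gaussian with summable covariances and a positive spectrum, which need not be rational. The results depend on a weighted output spectrum $\Omega$ and on the total delay $d$, and the theorem of \cite{FZ} is the case $d=\infty$.
\begin{itemize}
\item Theorem~\ref{t1} gives the exact tradeoff as a convex program over spectra.
\item Theorem~\ref{t2} solves this program at small distortion, for every delay and noise level, in terms of the least trigonometric majorant of $\Omega$. It also shows that the formula of \cite{FZ} remains valid if and only if $\Omega$ is a trigonometric polynomial of degree less than $d$, and it gives the sharp factor by which that formula can be wrong.
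\item Theorem~\ref{t3} finds the exact limiting error probability of the best detector against the worst attack when the total distortion over $N$ steps is of order $\sqrt N$. In this regime the KL rate is zero and says nothing.
\item Theorem~\ref{t4} gives closed formulas for $d=1$ and noiseless eavesdropping. They hold at every distortion for the Lipschitz spectra in a class that is closed under sums and products, and at small distortion for every sufficiently smooth spectrum with a single nondegenerate peak at zero frequency.
\end{itemize}

Several ideas come from other fields. The program of Theorem~\ref{t1} is a relative of the Gaussian feedback capacity programs of Cover and Pombra \cite{CP} and Kim \cite{Kim}. For noiseless eavesdropping and $d=1$, its Lagrangian is that of Kim's program with noise spectrum $1-\zeta\Omega$. See \cite{RS} for a related state-space program, and \cite{FS,SXH} for recent results on the optimizers, which we do not use. The filter in Theorem~\ref{t4} is of Schalkwijk--Kailath--Butman type \cite{SK,But}, and the duality argument that verifies it follows Kim, who solved the first-order ARMA channel. The new step there is the identity \eqref{key}, which makes the verification possible beyond first order. The $\sqrt N$ scale is familiar from covert communication \cite{BGT}, and sharp Gaussian asymptotics for minimax quadratic tests go back to Ermakov \cite{Erm}, for signals that do not react to the noise. To our knowledge, the majorant law and its detection counterpart are new.

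Section~II collects the tools, Section~III states and proves the results, and Section~IV concludes.

\section{Preliminaries}

We let $z=\mathrm{e}^{-\mathrm{j}\omega}$ denote the unit delay. Spectra are written as functions of $\omega$ and filters as functions of $z$. Both are expanded as $f=\sum_k f[k]z^k$ with real coefficients, so real-valued functions are even. We write
\[
\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\mathrm{d}\omega,\qquad \|f\|_2^2=\av{|f|^2},\qquad f_{<d}=\sum_{|k|<d}f[k]z^k,
\]
and $\sigma_qf$ is the $q$th Fej\'er mean of $f$. The Wiener algebra $\cW$ has norm $\|f\|_{\cW}=\sum_k|f[k]|$. The causal parts of $\cW$ and $L^2$ are $\cW_+$ and $\cH$. By the Wiener--L\'evy theorem, a strictly positive $S\in\cW$ has $\ln S\in\cW$. Its \emph{spectral factor}
\begin{equation}\label{factor}
H=\exp\Big(\tfrac12(\ln S)[0]+\sum_{k\ge1}(\ln S)[k]z^k\Big)
\end{equation}
satisfies $|H|^2=S$ and $H,1/H\in\cW_+$.

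The $N\times N$ Toeplitz matrix with entries $f[i-k]$ is $T_N(f)$. For a sequence $\xi$, we set $\xi^{[N]}=\sum_{k=0}^{N-1}\xi_kz^k$. When $\xi$ appears as a vector it stands for $(\xi_0,\dots,\xi_{N-1})^{\sT}$, so that $\xi^{\sT}T_N(f)\xi=\av{f|\xi^{[N]}|^2}$. Finally, $\psi(t)=t-\ln(1+t)$, and $\mathsf Q$ is the standard normal tail function.

\begin{definition}
For processes $\widehat y$ and $y$, let $\KL_N$ be the KL divergence $\KL(p_{\widehat y_{0,\dots,N-1}}\|p_{y_{0,\dots,N-1}})$. The KL divergence rate is $\KL_\infty=\limsup_N\KL_N/N$.
\end{definition}

We use two classical theorems of Szeg\H{o} (see, e.g., \cite{GS}).

\begin{lemma}\label{szego}
If $\Phi\ge0$ and both $\Phi$ and $\ln\Phi$ are integrable, then
\[
\lim_{N\to\infty}\frac1N\ln\det T_N(\Phi)=\av{\ln\Phi}=\ln\inf_\phi\av{|\phi|^2\Phi},
\]
where $\phi$ ranges over polynomials with $\phi(0)=1$.
\end{lemma}

The following constant controls the regime of high stealth.

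\begin{definition}
Let $\Omega\in\cW$ be strictly positive and let $d\in\{1,2,\dots,\infty\}$. A \emph{$d$-majorant} of $\Omega$ is a trigonometric polynomial $Z\ge\Omega$ of degree less than $d$. We set
\[
\kappa_d=\inf\{\|Z\|_2:\ Z\text{ is a $d$-majorant of }\Omega\}.
\]
\end{definition}

Thus $\kappa_1=\max\Omega\ge\kappa_2\ge\dots\ge\kappa_\infty=\|\Omega\|_2$, and the infimum is attained when $d$ is finite.

\begin{lemma}\label{dual}
We have $\kappa_d=\sup_f\av{\Omega f}/\|f_{<d}\|_2$, where $f$ ranges over strictly positive trigonometric polynomials.
\end{lemma}

\begin{proof}
For a $d$-majorant $Z$, we have $\av{\Omega f}\le\av{Zf}=\av{Zf_{<d}}\le\|Z\|_2\|f_{<d}\|_2$. For the reverse inequality with $d=\infty$, take $f=\sigma_q\Omega$ and let $q\to\infty$.

Let $d$ be finite, and let $Z$ minimize $\frac12\|Z\|_2^2$ among $d$-majorants. A large constant satisfies the constraint strictly, and the cone of nonnegative even continuous functions has nonempty interior. The Lagrange multiplier theorem \cite[Sec.~8.3]{Lue} therefore gives a positive even measure $m$ whose Fourier coefficients agree with those of $Z$ for $|k|<d$, and with $\int(Z-\Omega)\,\mathrm{d}m=0$. Hence $\int\Omega\,\mathrm{d}m=\|Z\|_2^2=\kappa_d^2$. Take $f=\sigma_qm+1/q$ and let $q\to\infty$.
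\end{proof}

Closed formulas will be available for the following spectra.

\begin{definition}
For real-valued $\Omega\in\cW$ with coefficients $r_k=\Omega[k]$, let $\Omega^{(i)}=\sum_kr_{i+|k|}z^k$. The class $\cT$ consists of those $\Omega$ with $\Omega^{(i)}\ge0$ on the unit circle for all $i\ge0$.
\end{definition}

\begin{lemma}\label{class}
The class $\cT$ contains every nonnegative $\Omega\in\cW$ for which $r_1,r_2,\dots$ is a convex sequence. In particular it contains the positive constants, $|1+az|^2$, and $|1-az|^{-2}$ for $0\le a<1$. It is closed under sums and products.
\end{lemma}

\begin{proof}
An even sequence that is convex on $k\ge0$ and tends to zero is the coefficient sequence of a nonnegative function \cite[Sec.~I.4]{Kat}. This proves the first claim. Closure under sums is clear.

For products, first take trigonometric polynomials. The recursion $\Omega^{(i+1)}+\Omega^{(i-1)}-2\cos\omega\,\Omega^{(i)}=r_{i-1}-r_{i+1}$ for $i\ge1$ gives
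\[
\big(\Omega(\vartheta)-\Omega(\omega)\big)\sin\vartheta=2(\cos\vartheta-\cos\omega)\sum_{i\ge1}\Omega^{(i)}(\omega)\sin i\vartheta .
\]
Apply this to $\Omega$, $\widetilde\Omega$, and $\Omega\widetilde\Omega$. Since $\Omega(\vartheta)\sin l\vartheta=\sum_{i\ge1}(r_{|i-l|}-r_{i+l})\sin i\vartheta$, the product rule for differences yields
\[
(\Omega\widetilde\Omega)^{(i)}=\widetilde\Omega\,\Omega^{(i)}+\sum_{l\ge1}(r_{|i-l|}-r_{i+l})\widetilde\Omega^{(l)},\qquad i\ge1.
\]
Both sides are bounded bilinear maps on $\cW$, so the identity extends to $\cW$. If $\Omega\in\cT$, then $r_{|i-l|}\ge r_{i+l}$, because the mean of the nonnegative function $\Omega^{(|i-l|)}$ dominates its other coefficients. Every term on the right is then nonnegative when also $\widetilde\Omega\in\cT$.
\end{proof}

\section{Tradeoffs, Worst-Case Attacks, and Detection under Eavesdropping}

In this section, we consider the system
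\[
x_{k+1}=Ax_k+bu_k+w_k,\qquad y_k=cx_k+v_k,
\]
with a vector state, a scalar exogenous input, and a scalar output. We assume that $A$ is Schur stable, and that $y$ is zero-mean stationary Gaussian with a strictly positive spectrum $S_y\in\cW$. Let $G=z(I-zA)^{-1}b$. We assume that the transfer function $P=cG$ is minimum-phase, that is, $P=z^\nu P_0$ with $\nu\ge1$ and $P_0$ free of zeros in the closed unit disk.

From time $0$ on, an attacker adds a signal $n_k$ to the input. The state and the output become
\[
\widehat x=x+Gn,\qquad \widehat y=y+s,\qquad s=Pn .
\]
The attacker measures $\widehat y_k+\eta_k$, where $\eta$ is zero-mean stationary Gaussian, independent of $y$, with spectrum $S_\eta\in\cW$; the case $S_\eta=0$ is allowed. Since the attacker can compute $s$, this amounts to measuring $o=y+\eta$. It also holds an arbitrary random element $\theta$ independent of $(y,\eta)$.

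An \emph{attack with latency $\ell\in\{0,1,\dots,\infty\}$} is any sequence of square-integrable variables $n_k$, $k\ge0$, such that $n_k$ is a measurable function of $\theta$ and $\{o_i:i\le k-\ell\}$. The total delay is $d=\nu+\ell$. For $\ell=\infty$ the attack is independent of the system, as in \cite{FZ}. We measure distortion by
\[
\Delta_N=\sum_{k=0}^{N-\nu}\|\widehat x_k-x_k\|^2 ,
\]
where the sum stops before injections that have not reached the output by time $N-1$ can contribute. The tradeoff is
\[
R_d(D)=\inf\Big\{\KL_\infty:\ \limsup_{N\to\infty}\E\Delta_N/N\ge D\Big\}.
\]

Let $H$ and $H_o$ be the spectral factors of $S_y$ and $S_y+S_\eta$, and put $C=H/H_o$, so that $0<|C|\le1$. The innovations $e=y/H$ are i.i.d.\ standard normal, and the attacked innovations are
\[
\widehat e=\widehat y/H=e+\mu,\qquad \mu=s/H .
\]
The variable $\mu_k$ vanishes for $k<\nu$ and is a function of $\theta$ and $\{o_i:i\le k-d\}$. Conversely, every square-integrable sequence with these properties comes from the attack $n_k=(H\mu/P_0)_{k+\nu}$. With $L=HG/P_0$ we have $\widehat x_k-x_k=(L\mu)_{k+\nu}$ and $L(0)=0$. Parseval's identity then gives, on every sample path,
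\begin{equation}\label{path}
\Delta_N\le\mu^{\sT}T_N(\Omega)\mu,\qquad\text{where}\quad \Omega=\|L\|^2=\frac{\|G\|^2}{|P|^2}S_y .
\end{equation}
The function $\Omega$ is strictly positive and belongs to $\cW$. The constants $\kappa_d$ and the coefficients $r_k$ refer to it from now on.

For the first-order plant of \cite{FZ}, we have $\nu=1$ and $\Omega=S_y/c^2$. After a rescaling of $\zeta$, Theorem~1 of \cite{FZ} reads
\begin{equation}\label{FZ}
R_\infty(D)=\tfrac12\av{\psi(\Psi_\zeta)},\qquad \Psi_\zeta=\frac{\zeta\Omega}{1-\zeta\Omega},\qquad \av{\Omega\Psi_\zeta}=D,\qquad 0<\zeta<\frac1{\max\Omega}.
\end{equation}
If $\Omega$ is Lipschitz, then $\av{(\max\Omega-\Omega)^{-1}}=\infty$, so such a $\zeta$ exists for every $D>0$.

What replaces \eqref{FZ} when the attacker can listen? Let $\cK_d$ be the set of pairs $(B,\Psi)$ with
\[
B\in z^d\cH,\qquad \Psi\in L^1,\qquad |B|^2\le|C|^2\Psi ,
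\]
where $B=0$ if $d=\infty$. For such a pair, put
\[
\Phi=1+2\re B+\Psi,\qquad \cI(B,\Psi)=\tfrac12\av{\Phi-1-\ln\Phi}=\tfrac12\av{\Psi-\ln\Phi}.
\]
Here $\Psi$ will be the spectrum of $\mu$, $B$ its cross-spectrum with $e$, and $\Phi$ the spectrum of $\widehat e$. Since $\Phi\ge|1+B|^2$, the quantity $\cI$ is finite.

\begin{theorem}\label{t1}
For every $d$, every $S_\eta$, and every $D>0$,
\begin{equation}\label{program}
R_d(D)=\inf\big\{\cI(B,\Psi):\ (B,\Psi)\in\cK_d,\ \av{\Omega\Psi}\ge D\big\}.
\end{equation}
The infimum is approached by linear Gaussian attacks for which $\E\|\widehat x_k-x_k\|^2$ converges.
\end{theorem}

\begin{proof}
Denote the right side by $\varrho(D)$, for all real $D$. The set $\cK_d$ and the function $\cI$ are convex. Hence $\varrho$ is finite, nondecreasing, and convex, and therefore continuous.

\emph{Lower bound.} Fix an attack with $\KL_\infty<\infty$, and let $\xi=T_N(1/H)\widehat y$. Then $\xi_k=\widehat e_k+\tau_k$, where $\tau$ is the one-sided convolution of $1/H$ with the sequence $\sum_{i>k}H[i]e_{k-i}$, $k\ge0$. The map from $\{e_k:k<0\}$ to $\tau$ is the product of a bounded Toeplitz operator and a Hankel operator with summable coefficients. The covariance $\Gamma$ of $\tau$ is thus a compact operator on $\ell^2$, and $\E\|\tau\|^2=o(N)$.

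Without attack, $\xi$ has law $\mathcal N(0,I+\Gamma_N)$, where $\Gamma_N$ is the leading block of $\Gamma$. The divergence from this law is at least the expected log-likelihood ratio of any other law, for instance $\mathcal N(0,\Lambda^{-1})$. As $\det(I+\Gamma_N)\ge1$, this gives
\begin{equation}\label{gibbs}
2\KL_N\ge\E\,\xi^{\sT}\big[(I+\Gamma_N)^{-1}-\Lambda\big]\xi+\ln\det\Lambda\qquad\text{for all }\Lambda\succ0 .
\end{equation}
The choice $\Lambda=I/(2+2\|\Gamma\|)$ shows that $\E\|\xi\|^2=O(N)$, and hence $\E\|\mu\|^2=O(N)$. The operator $\Gamma$ is the norm limit of its leading blocks, and each $\xi_k$ has a finite second moment that does not depend on $N$. Therefore $\E\,\xi^{\sT}\Gamma_N\xi=o(N)$.

Now take $\Lambda=tT_N(\phi)^{\sT}T_N(\phi)$, with $t>0$ and $\phi$ a polynomial with $\phi(0)=1$, so that $\det\Lambda=t^N$. Put $\Theta_N=\E|\xi^{[N]}|^2/N$. Using $(I+\Gamma_N)^{-1}\succeq I-\Gamma_N$ in \eqref{gibbs}, we get
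\[
2\KL_N/N\ge\av{\Theta_N}-t\av{|\phi|^2\Theta_N}+\ln t-o(1),
\]
where the error term does not depend on $\phi$ or $t$. Optimizing over both with Lemma~\ref{szego} yields
\begin{equation}\label{theta}
2\KL_N/N\ge\av{\Theta_N-1-\ln\Theta_N}-o(1).
\end{equation}

Define $\Psi_N=\E|\mu^{[N]}|^2/N$ and $B_N=\E\big[\mu^{[N]}\overline{e^{[N]}}\big]/N$. Since $\mu_k$ is independent of $e_i$ for $i>k-d$, we have $B_N\in z^d\cH$. In the definition of $B_N$, we may replace $e$ by its conditional mean given the whole process $o$ and $\theta$. This conditional mean is stationary with spectrum $|C|^2$. By the Cauchy--Schwarz inequality, $|B_N|^2$ is at most $\Psi_N$ times a Fej\'er mean of $|C|^2$, and these means converge uniformly to $|C|^2>0$. So $(\lambda_NB_N,\Psi_N)\in\cK_d$ for some numbers $\lambda_N\to1$.

Let $\Phi_N\ge0$ be the function $\Phi$ of this pair. Since $\E|\widehat e^{[N]}|^2/N=1+2\re B_N+\Psi_N$, the bounds on $\tau$ and $\mu$ give $\av{|\Phi_N-\Theta_N|}\to0$. For $\delta>0$, concavity gives $\ln\Theta_N\le\ln(\Phi_N+\delta)+|\Theta_N-\Phi_N|/\delta$. By \eqref{theta} and \eqref{path},
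\[
\KL_N/N\ge\cI(\lambda_NB_N,\Psi_N+\delta)-\delta/2-o(1)\ge\varrho(\E\Delta_N/N)-\delta/2-o(1).
\]
Taking upper limits and letting $\delta\to0$ proves $R_d(D)\ge\varrho(D)$.

\emph{Upper bound.} Call a pair in $\cK_d$ \emph{regular} if $B$ is a polynomial, $\Psi\in\cW$, and $\Psi-|B/C|^2\ge\delta$ for some $\delta>0$. For any pair in $\cK_d$, Jensen's inequality shows that
\[
\big(\sigma_qB,\ |C|^{-2}\sigma_q(|C|^2\Psi)+\delta\big)
\]
is regular. As $q\to\infty$ it converges to $(B,\Psi+\delta)$ in $L^2\times L^1$, with $\Phi\ge\delta$ throughout. Its cost therefore tends to $\cI(B,\Psi+\delta)\le\cI(B,\Psi)+\delta/2$, and its distortion eventually exceeds $\av{\Omega\Psi}$. It thus suffices to realize regular pairs.

Let $\theta$ be a stationary Gaussian process $\chi$ with spectrum $\Psi-|B/C|^2$, and let $k_0=\nu+\deg B$. Set
\begin{equation}\label{attack}
\mu_k=\big(B\,o/H\big)_k+\chi_k\quad(k\ge k_0),\qquad \mu_k=0\quad(k<k_0).
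\end{equation}
This is an admissible attack. The process $o/H=e+\eta/H$ has spectrum $|C|^{-2}$. Hence, for $k\ge k_0$, we have $\mu=Be+\chi'$, where $\chi'$ is independent of $e$ and has spectrum $\Psi-|B|^2\ge\delta$. On this range, $\mu$ and $\widehat e$ are stationary with spectra $\Psi$ and $\Phi$. In particular, $\E\|\widehat x_k-x_k\|^2\to\av{\Omega\Psi}$.

The process $\{\widehat e_k:k\ge0\}$ is independent of $\{e_k:k<0\}$. If $\Sigma_N$ is the covariance of $\widehat e_{0,\dots,N-1}$, data processing gives $2\KL_N\le\operatorname{tr}\Sigma_N-N-\ln\det\Sigma_N$. The first $k_0$ entries of $\widehat e$ are i.i.d.\ standard normal. Given them, the others have a covariance that is at least $\delta I$ and equals $T_{N-k_0}(\Phi)$ minus a positive semidefinite matrix of rank at most $k_0$. By eigenvalue interlacing, $\ln\det\Sigma_N=\ln\det T_{N-k_0}(\Phi)+O(1)$. Lemma~\ref{szego} now gives $\KL_\infty\le\cI(B,\Psi)$.
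\end{proof}

The filter $B$ lets the attacker cancel the correlations that its own signal creates, but only at lags $d$ and beyond. The next theorem quantifies the benefit.

\begin{theorem}\label{t2}
For every $d$ and every $S_\eta$, the following hold.
\begin{enumerate}
\item[(a)] As $D\to0$,
\[
R_d(D)=(1+o(1))\frac{D^2}{4\kappa_d^2}.
\]
\item[(b)] For every $D>0$, we have $\psi(D/\kappa_1)\le2R_d(D)\le2R_\infty(D)\le\psi(D/\kappa_\infty)$, and hence
\[
1\le\frac{R_\infty(D)}{R_d(D)}\le\frac{(\max\Omega)^2}{\av{\Omega^2}} .
\]
For $d=1$, the ratio tends to this upper bound as $D\to0$, for every $\Omega$.
\item[(c)] Suppose that $D=\av{\Omega\Psi_\zeta}$ for some $\zeta$ as in \eqref{FZ}. Then $R_d(D)=\frac12\av{\psi(\Psi_\zeta)}$ if $r_k=0$ for all $k\ge d$ (in particular if $d=\infty$). Otherwise $R_d(D)<\frac12\av{\psi(\Psi_\zeta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z\ge\Omega$ be continuous, with $Z[k]=0$ for $k\ge d$. A pair that is feasible in \eqref{program} satisfies $D\le\av{Z\Psi}=\av{Z(\Phi-1)}$. For $t<1$, we have $(1-t)(\Phi-1)-\ln\Phi\ge t+\ln(1-t)$. Taking $t=\zeta Z$ and integrating gives
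\begin{equation}\label{weak}
2R_d(D)\ge\zeta D+\av{\zeta Z+\ln(1-\zeta Z)},\qquad 0\le\zeta<1/\max Z .
\end{equation}

(a) For a $d$-majorant $Z$, the choice $\zeta=D/\|Z\|_2^2$ in \eqref{weak} gives $R_d(D)\ge D^2/(4\|Z\|_2^2)-O(D^3)$. Conversely, for a strictly positive trigonometric polynomial $f$, put
\begin{equation}\label{small}
\Psi=\varepsilon f,\qquad B=-\varepsilon\sum_{k\ge d}f[k]z^k,\qquad\text{so that}\quad\Phi=1+\varepsilon f_{<d}.
\end{equation}
For small $\varepsilon>0$ this is a regular pair, whatever $S_\eta$ is, because $|B/C|^2=O(\varepsilon^2)$. Its distortion is $\varepsilon\av{\Omega f}$ and its cost is $\varepsilon^2\|f_{<d}\|_2^2/4+O(\varepsilon^3)$. Lemma~\ref{dual} finishes the proof of (a).

(b) A feasible pair has $\av{\Psi}\ge D/\kappa_1$, and Jensen's inequality gives $2\cI\ge\psi(\av{\Psi})$; this is the argument of \cite{BPG}. For the last inequality, take $B=0$ and $\Psi=D\Omega/\kappa_\infty^2$. The function $t\mapsto\psi(\sqrt t)$ is concave, so $\av{\psi(\Psi)}\le\psi(\|\Psi\|_2)=\psi(D/\kappa_\infty)$. The bound on the ratio follows because $\psi(t)/t^2$ decreases. Its sharpness follows from (a).

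(c) The pair $(0,\Psi_\zeta)$ is feasible. If $r_k=0$ for all $k\ge d$, it attains the bound \eqref{weak} with $Z=\Omega$. If $r_k\ne0$ for some $k\ge d$, take $B=-\varepsilon r_kz^k$ and $\Psi=\Psi_\zeta-2\re B$. This pair lies in $\cK_d$ for small $\varepsilon>0$. It has the same $\Phi$ as $(0,\Psi_\zeta)$, hence the same positive cost, and its distortion is $D'=D+2\varepsilon r_k^2>D$. Multiplying the pair by $D/D'$ restores distortion $D$ and, by convexity, multiplies the cost by at most $D/D'<1$.
\end{proof}

Thus, at high stealth, an arbitrarily noisy sensor serves the attacker as well as a perfect one, and only the delay matters. As an example, take the plant of \cite{FZ} with pole $0.9$, white input, and no measurement noise, scaled so that $\Omega=|1-0.9z|^{-2}$. Then $\kappa_1=100$ and $\kappa_\infty\approx16.2$. As $\Omega$ is convex in $\cos\omega$, its least $2$-majorant is the chord, which gives $\kappa_2\approx61.3$. At small distortion, \eqref{FZ} therefore overstates the KL rate by a factor of about $38$ for $\ell=0$ and about $14$ for $\ell=1$.

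A KL rate is an average, and it is defined for a known attack. Can one detector, which does not know the attack, enforce the constant $\kappa_d$? A \emph{test at horizon $N$} is a possibly randomized decision based on $\{\widehat y_k:k<N\}$, including the attack-free past. For $0<p<1$ and $t>0$, let
\[
\beta_N(p,t)=\inf_{\text{tests}}\ \sup_{\text{attacks}}\ \Pr\big\{\Delta_N\ge t\sqrt N\text{ and no alarm is raised}\big\},
\]
where the tests have false-alarm probability at most $p$, and the attacks have total delay $d$.

\begin{theorem}\label{t3}
For every $d$ and every $S_\eta$,
\[
\lim_{N\to\infty}\beta_N(p,t)=\mathsf Q\Big(\frac{t}{\sqrt2\,\kappa_d}-\mathsf Q^{-1}(p)\Big).
\]
For finite $d$, the limit is attained by the test that raises an alarm when $\widehat e^{\,\sT}T_N(Z)\widehat e$ exceeds its nominal $(1-p)$-quantile, where $Z$ is the $d$-majorant of least norm.
\end{theorem}

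\begin{proof}
\emph{The test.} Let $Z$ be any $d$-majorant, of degree $q<d$. The eigenvalues of $T_N(Z)$ are bounded, and $\operatorname{tr}T_N(Z)^2\sim N\|Z\|_2^2$. By Lyapunov's theorem,
\begin{equation}\label{clt}
\frac{e^{\sT}T_N(Z)e-NZ[0]}{\sqrt{2N}\,\|Z\|_2}\ \Rightarrow\ \mathcal N(0,1).
\end{equation}
Under an attack,
\[
\widehat e^{\,\sT}T_N(Z)\widehat e=e^{\sT}T_N(Z)e+\mu^{\sT}T_N(Z)\mu+2\sum_{|i|\le q}Z[i]Y_i,\qquad Y_i=\sum_{0\le k,\,k+i<N}\mu_ke_{k+i}.
\]
Since $i>-d$, the variable $\mu_k$ is determined by $\theta$, $\eta$, and the innovations before $e_{k+i}$. Successive conditioning gives $\E\exp(\lambda Y_i-\lambda^2\|\mu\|^2/2)\le1$ for every real $\lambda$. Take $\lambda=\pm N^{-1/4}$ and apply Markov's inequality. For every attack, outside an event of probability at most $(4q+2)/N$,
\[
|Y_i|\le\tfrac12N^{-1/4}\|\mu\|^2+N^{1/4}\ln N\qquad\text{for all }|i|\le q .
\]
By \eqref{path}, the form $\mu^{\sT}T_N(Z)\mu$ is at least $\Delta_N$, and it is also at least $\|\mu\|^2\min\Omega$. So outside that event, for large $N$,
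\[
\widehat e^{\,\sT}T_N(Z)\widehat e\ge e^{\sT}T_N(Z)e+(1-KN^{-1/4})\Delta_N-KN^{1/4}\ln N,
\]
where $K$ does not depend on the attack. If $\Delta_N\ge t\sqrt N$ and there is no alarm, then $e^{\sT}T_N(Z)e$ lies at least $(t-o(1))\sqrt N$ below its $(1-p)$-quantile. The law of $e$ does not depend on the attack. By \eqref{clt}, the probability in question is therefore at most
\[
\mathsf Q\big(t/(\sqrt2\|Z\|_2)-\mathsf Q^{-1}(p)\big)+o(1),
\]
uniformly over attacks. Minimizing over $Z$ gives the upper bound.

\emph{The attack.} Fix a strictly positive trigonometric polynomial $f$ and a number $t'>t/\av{\Omega f}$. Use the attack \eqref{attack} for the pair \eqref{small} with $\varepsilon=t'/\sqrt N$. Then $\Delta_N$ is the squared norm of a centered Gaussian vector whose covariance has norm $O(\varepsilon)$. Its mean is $t'\sqrt N(\av{\Omega f}+o(1))$, so its variance is $O(1)$. Hence $\Pr\{\Delta_N\ge t\sqrt N\}\to1$.

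Observing $\{\widehat y_k:k<N\}$ is equivalent to observing $\{\widehat e_k:k<N\}$. Under both hypotheses, the entries with $k<0$ have the same law and are independent of the others. So any test reduces to a test of $\mathcal N(0,I)$ against $\mathcal N(0,\Sigma_N)$. The matrix $\Sigma_N-I$ differs from $\varepsilon T_N(f_{<d})$ in a bounded number of entries, each of size $O(\varepsilon)$. Its eigenvalues $\lambda_i$ thus satisfy
\[
\max_i|\lambda_i|\to0,\qquad \sum_i\lambda_i^2\to2m^2,\qquad m=t'\|f_{<d}\|_2/\sqrt2 .
\]
In eigenvector coordinates $\xi_i$, the log-likelihood ratio is
\[
\frac12\sum_i\Big[\frac{\lambda_i}{1+\lambda_i}\xi_i^2-\ln(1+\lambda_i)\Big].
\]
By Lyapunov's theorem, it converges in law to $\mathcal N(-m^2/2,m^2)$ without attack and to $\mathcal N(m^2/2,m^2)$ under attack. By the Neyman--Pearson lemma, every test of level $p$ misses with probability at least $\mathsf Q(m-\mathsf Q^{-1}(p))-o(1)$. By Lemma~\ref{dual}, we can choose $f$ and $t'$ so that $m$ is arbitrarily close to $t/(\sqrt2\kappa_d)$.
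\end{proof}

For $d=1$, the optimal detector is the usual chi-squared test on the innovations. For larger $d$, it also uses their sample correlations at the lags that the attacker is too slow to cancel.

We now return to a fixed distortion and ask for formulas as explicit as \eqref{FZ}. For $0<\zeta<1/\max\Omega$, let $M$ be the spectral factor of $W=1-\zeta\Omega$. For $0<\alpha<1$, define
\[
p_\alpha=\frac{1-\alpha^2}{|1-\alpha z|^2},\qquad
\Pi(\alpha)=(\alpha^{-2}-1)M(\alpha)^2=(\alpha^{-2}-1)\exp\av{p_\alpha\ln(1-\zeta\Omega)} .
\]

\begin{theorem}\label{t4}
Let $d=1$ and $S_\eta=0$, and assume one of the following:
\begin{enumerate}
\item[(A)] $\Omega\in\cT$ and $0<\zeta<1/\max\Omega$;
\item[(B)] $\sum_kk^2|r_k|<\infty$, the maximum of $\Omega$ is attained only at $\omega=0$, $\Omega''(0)<0$, and $\zeta>0$ is sufficiently small.
\end{enumerate}
Then $\Pi(\alpha)+2\ln\alpha$ has a unique minimizer $\alpha\in(0,1)$, and with this $\alpha$,
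\begin{equation}\label{closed}
D_\zeta=\Pi(\alpha)\av{\frac{p_\alpha\Omega}{1-\zeta\Omega}},\qquad
R_1(D_\zeta)=\tfrac12\big[\zeta D_\zeta+\Pi(\alpha)\big]+\ln\alpha .
\end{equation}
A worst-case attack is $\mu_k=(B\widetilde e)_k$ for $k\ge1$, where
\begin{equation}\label{filter}
B(z)=-\frac{(1-\alpha^2)M(\alpha)}{\alpha}\,\frac{z}{(1-\alpha z)M(z)} .
\end{equation}
Here $\widetilde e_k=e_k$ for $k\ge1$, and the $\widetilde e_k$ with $k\le0$ are private i.i.d.\ standard normal variables.

In case (A), $D_\zeta$ takes every value $D$ for which \eqref{FZ} has a solution, hence every $D>0$ if $\Omega$ is Lipschitz. In case (B), it takes every sufficiently small positive value.
\end{theorem}

\begin{proof}
\emph{Step 1: an identity.} For now, let $\alpha\in(0,1)$ be arbitrary. Define $B$ by \eqref{filter}, and put $\lambda=(1-\alpha^2)M(\alpha)/\alpha>0$ and $F=1+B$. Then $F(\alpha)=0$, so $V=F/(\alpha-z)\in\cW_+$. On the unit circle,
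\[
W\overline B=\frac{\lambda M}{\alpha-z},\qquad\text{and hence}\qquad W|F|^2=WF+\lambda MV .
\]
Let $\gamma=\lambda M(\alpha)V(\alpha)$, and write $\lambda MV-\gamma=(\alpha-z)X$ with $X\in\cW_+$. From $V(\alpha)=-B'(\alpha)$ we obtain
\begin{equation}\label{gamma}
\alpha^2\gamma=M(\alpha)^2-\alpha(1-\alpha^2)M(\alpha)M'(\alpha),\qquad
\frac{\mathrm d}{\mathrm d\alpha}\big[\Pi(\alpha)+2\ln\alpha\big]=\frac{2(1-\gamma)}{\alpha}.
\end{equation}
Put $g=zV/(1-\alpha z)$. Since $|1-\alpha z|^2=-(1-\alpha z)(\alpha-z)/z$,
\[
\frac{W|F|^2-\gamma}{|1-\alpha z|^2}=\zeta g\Omega-g-\frac{zX}{1-\alpha z}.
\]
The last two terms contain only positive powers of $z$. So for $k\ge0$, the coefficient of $z^{-k}$ is $\zeta\sum_{i\ge1}g[i]r_{i+k}$. The left side is even, and these coefficients determine it:
\begin{equation}\label{key}
W|F|^2=\gamma+\zeta\,|1-\alpha z|^2\sum_{i\ge1}g[i]\,\Omega^{(i)} .
\end{equation}

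Call $\alpha$ \emph{critical} if $\gamma=1$. We have $(1-\alpha^2)|M'(\alpha)|\le2\|M-1\|_{\cW}$, and the left side of this bound tends to zero as $\alpha\to1$, by dominated convergence. By \eqref{gamma}, $\gamma\to\infty$ as $\alpha\to0$, and $\gamma\to M(1)^2<1$ as $\alpha\to1$. Critical points therefore exist. As $\zeta\to0$, we have $M\to1$ in $\cW$, so $\alpha^2\gamma\to1$ uniformly in $\alpha$, and all critical points tend to $1$.

\emph{Step 2: positivity.} We show that, at every critical point,
\begin{equation}\label{cert}
W|F|^2\ge1,\qquad\text{and $V$ has no zero in the closed unit disk.}
\end{equation}

In case (A), $r_k=\av{\Omega^{(k)}}\ge0$. So $\ln W=-\sum_{n\ge1}(\zeta\Omega)^n/n$ has nonpositive coefficients, and $1/M$ has nonnegative coefficients by \eqref{factor}. Hence $B[k]\le0$, and
\[
V=\sum_{k\ge1}(-B[k])\frac{\alpha^k-z^k}{\alpha-z}
\]
has nonnegative coefficients, with $V(0)=1/\alpha$. It follows that $\gamma>0$ and $g[i]\ge0$. Now \eqref{key} gives $W|F|^2\ge\gamma>0$ for every $\alpha\in(0,1)$ and every $\zeta\in[0,1/\max\Omega)$. For fixed $\alpha$, the winding number of $F$ is therefore independent of $\zeta$. At $\zeta=0$ we have $F=(\alpha-z)/(\alpha(1-\alpha z))$. So $\alpha$ is the only zero of $F$ in the disk, and it is simple. This proves \eqref{cert}.

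In case (B), consider
\[
U=(1-\alpha z)VM=\frac{(1-\alpha z)M(z)-(1-\alpha^2)M(\alpha)z/\alpha}{\alpha-z}.
\]
The right side is linear in $M$. It maps $1$ to $1/\alpha$. For $k\ge1$, it maps $z^k$ to
\[
\alpha z^k-(1-\alpha^2)z\,\frac{\alpha^{k-1}-z^{k-1}}{\alpha-z},
\]
which has $\cW$-norm at most $3$. Thus, as $\zeta\to0$ along any critical points, $U/M\to1$ in $\cW$. In particular, $V$ has no zeros in the closed disk for small $\zeta$. Moreover, $g=z(U/M)/(1-\alpha z)^2$ satisfies $g[i]\to i$ and $|g[i]|\le2i$ for small $\zeta$. The assumption on $r_k$ gives $\sum_ii\|\Omega^{(i)}\|_{\cW}<\infty$. By dominated convergence, the sum in \eqref{key} tends uniformly to
\[
\sum_{i\ge1}i\,\Omega^{(i)}(\omega)=\frac{\Omega(0)-\Omega(\omega)}{|1-z|^2}.
\]
This equality follows by taking second differences of the coefficients on the left. The limit is continuous and strictly positive, with value $-\Omega''(0)/2$ at $\omega=0$. So \eqref{cert} holds for small $\zeta$.

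\emph{Step 3: optimality.} Fix a critical $\alpha$ and let $Q=|F|^{-2}$, so that $Q\le W$. Let $(\widetilde B,\widetilde\Psi)\in\cK_1$, with associated function $\widetilde\Phi$. From $-\ln\widetilde\Phi\ge1+\ln Q-Q\widetilde\Phi$ and $\widetilde\Psi\ge|\widetilde B|^2$, we get
\[
2\cI(\widetilde B,\widetilde\Psi)-\zeta\langle\Omega\widetilde\Psi\rangle\ge\av{(W-Q)|\widetilde B|^2-2Q\re\widetilde B+1-Q+\ln Q}.
\]
Equality holds for $(B,|B|^2)$, and it requires $\widetilde\Phi=|F|^2$. The right side is a convex quadratic function of $\widetilde B$. Its derivative at $B$ in a direction $h\in z\cH$ is $2\re\av{(W\overline B-1/F)h}$. This vanishes, because $\gamma=1$ and \eqref{cert} give
\[
W\overline B-\frac1F=\frac{\lambda MV-1}{(\alpha-z)V}=\frac XV\in\cW_+ .
\]
Hence $(B,|B|^2)$ minimizes $2\cI-\zeta\av{\Omega\Psi}$ over $\cK_1$, and every minimizer has $\widetilde\Phi=|F|^2$.

By Jensen's formula, $\av{\ln|F|^2}=-2\ln\alpha$. The critical point is therefore unique, and by \eqref{gamma} it minimizes $\Pi(\alpha)+2\ln\alpha$. Since $|B|^2=\Pi(\alpha)p_\alpha/W$, the pair has distortion $D_\zeta$, and its cost is the value in \eqref{closed}. Theorem~\ref{t1} shows that this cost equals $R_1(D_\zeta)$.

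Under the stated attack, $\{\widehat e_k:k\ge1\}$ is stationary Gaussian with spectrum $|F|^2$, and it is independent of $\{e_k:k\le0\}$. By data processing and Lemma~\ref{szego}, $\KL_\infty\le\cI(B,|B|^2)$. The distortion per step tends to $D_\zeta$, so the attack is optimal.

\emph{Step 4: the range of $D_\zeta$.} The function $\gamma-1$ is continuous in $(\zeta,\alpha)$ and changes sign at its unique zero in $\alpha$. So $\alpha$ and $D_\zeta$ are continuous in $\zeta$. As $\zeta\to0$, we have $\alpha\to1$ and $D_\zeta\to0$. This settles case (B). In case (A), the inequalities $r_k\ge0$, $B[k]\le0$, and \eqref{cert} give
\[
D_\zeta=\av{\Omega(|F|^2-1)}-2\re\av{\Omega B}\ge\av{\Omega(1/W-1)}=\av{\Omega\Psi_\zeta}.
\]
The intermediate value theorem completes the proof.
\end{proof}

For the first-order plant of \cite{FZ}, with pole $a$,
\[
\Omega=\frac{b^2S_u+\sigma_w^2}{|1-az|^2}+\frac{\sigma_v^2}{c^2}.
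\]
By Lemma~\ref{class}, case (A) applies whenever $a\ge0$ and $S_u\in\cT$. This includes white inputs, ARMA inputs built from the factors in that lemma, and inputs with convex summable covariances. The substitution $z\mapsto-z$ leaves \eqref{program} invariant when $S_\eta=0$, so it covers $a<0$ with white input as well. In steady state, the worst-case attack is the linear feedback $s=By$, and its only randomness is in its initial condition. Its normalized spectrum is $\Pi(\alpha)p_\alpha/(1-\zeta\Omega)$, in place of $\zeta\Omega/(1-\zeta\Omega)$ in \eqref{FZ}. For this plant, the attacker still needs to know only $P$ and $S_y$.

Finally, we record the dual form, in which the stealthiness level is prescribed.

\begin{corollary}
For $R>0$, let $\mathcal D_d(R)$ be the supremum of $\limsup_N\E\Delta_N/N$ over attacks with total delay $d$ and $\KL_\infty\le R$. For every $S_\eta$, the function $\mathcal D_d$ is the inverse of $R_d$, and
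\[
\mathcal D_d(R)\le\frac{\max\Omega}{\|\Omega\|_2}\,\mathcal D_\infty(R)\quad\text{for all }R>0,\qquad
\mathcal D_d(R)\sim2\kappa_d\sqrt R\quad\text{as }R\to0 .
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{t1} and \ref{t2}(b), $R_d$ is convex, positive for $D>0$, and tends to zero as $D\to0$. It is therefore an increasing bijection of $(0,\infty)$, and its inverse is $\mathcal D_d$. Theorem~\ref{t2}(b) gives $\mathcal D_d(R)\le\kappa_1\psi^{-1}(2R)$ and $\mathcal D_\infty(R)\ge\kappa_\infty\psi^{-1}(2R)$. Theorem~\ref{t2}(a) gives the asymptotic formula.
\end{proof}

\section{Conclusion}

We have extended the power spectral tradeoff of \cite{FZ} from independent attacks to all causal attacks with delayed and noisy access to the output, for stable minimum-phase single-input single-output plants with Gaussian outputs. At high stealth, the least trigonometric majorant of the weighted output spectrum determines the KL tradeoff, the minimax error probability, and an optimal detector. At fixed distortion, we obtained closed formulas for unit delay and noiseless eavesdropping under the conditions of Theorem~\ref{t4}; in the other cases the tradeoff is given by the program \eqref{program}. Natural next steps are matrix-valued majorants for multivariable plants, and attackers whose measurements are quantized.

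\end{document}
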